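# Second-Order Asymptotics for Change-Point Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear regression with one break and unknown coefficients, we derive an Edgeworth expansion for the least-squares break date. The observations are i.i.d. and conditionally homoskedastic, with all moments finite and an atomless score. The break is interior, and its standardized size $\eta$ satisfies $\eta\to0$ and $T\eta^2\to\infty$. On compact sets away from the origin, the classical limit law has two corrections, both in closed form. One has order $\eta$ and depends on skewness. The other has order $1/(T\eta^2)$ and depends on the break location and on the number of coefficients that change. Restricting the limit process to a finite time span captures neither. We obtain the leading coverage error of the usual confidence interval and remove it by a data-driven change of time scale. The likelihood ratio statistic admits a Bartlett correction together with a shift. For sufficiently small breaks, the expansions extend to dependent data that admit a Gaussian coupling.

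## 1 Introduction

We study how far the distribution of the least-squares break date is from its limit in a linear regression with a single break. Two small parameters govern the answer. The first is $\eta$, the size of the break in units of the noise. The second is $\varepsilon=\{T\lambda_0(1-\lambda_0)\eta^2\}^{-1}$, where $T$ is the sample size and $\lambda_0$ the break fraction. We let both tend to zero, at arbitrary relative rates, and find all terms of order $\eta$ and $\varepsilon$.

The first-order theory is classical. For fixed breaks the limit depends on the law of the data [Hinkley (1970); see Fotopoulos, Jandhyala and Khapalova (2010) for its computation]. For shrinking breaks it is the law of the maximizer of $W(s)-|s|/2$, where $W$ is a two-sided Wiener process [Picard (1985), Yao (1987), Bai (1997)]. Simulations show that this approximation is poor for moderate breaks and that the resulting intervals undercover [Elliott and Müller (2007), Chang and Perron (2018)]. Casini and Perron (2018) stress that the finite-sample law is asymmetric and depends on the location and size of the break. They propose a continuous record approximation in which the maximization is over a bounded domain; see also Jiang, Wang and Yu (2018). To our knowledge, no second-order expansion of the law of the estimator has been available, even for a Gaussian mean shift with unknown means. It has therefore not been possible to say which error such a proposal should correct.

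We give this expansion for i.i.d., conditionally homoskedastic data with all moments finite and an atomless score. The location of the break enters at order $\varepsilon$, and early breaks tend to be dated too late. The cause is the estimation of the coefficients. The ends of the sample have only an exponentially small effect, so a bounded domain leaves the leading error unchanged. The term of order $\eta$ involves only the third moment of the score, although the maxima on the two sides of the break depend on its entire law. If this moment is nonzero, the classical approximation is never more accurate than $T^{-1/3}$.

The expansion has direct consequences for inference. When $p$ coefficients change, the 95% interval of Bai (1997) has coverage
$$0.95-(0.58+0.22\,p)\,\varepsilon+o(\eta+\varepsilon),$$
with coefficients rounded to two decimals. That interval measures the distance from the estimated date using one estimate of $\eta^2$. We instead add up the estimates of $\eta^2$ obtained at each intervening date and apply a scale factor. The usual critical values then give coverage error $o(\eta+\varepsilon)$.

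Our proof conditions on the unordered observations within each regime. This fixes the sample means and turns the criterion into a chain whose conditional moments can be computed. Conditioning on sufficient statistics goes back to Worsley (1986) and Siegmund (1988); see also Fang, Li and Siegmund (2020). Siegmund's approximations to likelihood ratio coverage in exponential families are the closest precedent for our Theorem 4.1. Hore and Ramdas (2026) use within-regime exchangeability to construct permutation confidence sets with finite-sample validity, which do not describe the law of the estimator. The overshoot correction is an idea of Siegmund (1979, 1985), and we combine it with Lindeberg's telescoping argument.

Section 2 sets out the model and Section 3 the expansion. Section 4 treats confidence sets, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Assumptions

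Consider
$$y_t=w_t'\phi+z_t'\beta+z_t'\delta\,\mathbf 1\{t>k_0\}+e_t,\qquad t=1,\dots,T,$$
where $z_t\in\mathbb R^p$, the regressors $w_t$ may be absent, and $\phi,\beta,\delta,k_0$ are unknown. Write $x_t=(w_t',z_t')'$ and $Q=\mathbb Ez_tz_t'$.

**Assumption 2.1.** The vectors $(x_t,e_t)$ are i.i.d. with a fixed law and finite moments of all orders. The matrix $\mathbb Ex_tx_t'$ is nonsingular, $\mathbb E(e_t|x_t)=0$, and $\mathbb E(e_t^2|x_t)=\sigma^2>0$. For the direction $\delta^0$ in Assumption 2.2, the standardized score
$$U_t=\frac{z_t'\delta^0\,e_t}{\sigma(\delta^{0\prime}Q\delta^0)^{1/2}}$$
has no atoms.

**Assumption 2.2.** We have $k_0=\lfloor T\lambda_0\rfloor$ with $0<\pi_0<\lambda_0<1-\pi_0$, and $\delta$ is a positive multiple of a fixed vector $\delta^0\ne0$. As $T\to\infty$,
$$\eta=\frac{(\delta'Q\delta)^{1/2}}{\sigma}\to0,\qquad \varepsilon=\frac1{T\lambda_0(1-\lambda_0)\eta^2}\to0 .$$

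Assumption 2.2 is the usual shrinking-shift condition. We write $\omega=\eta+\varepsilon$ and $\kappa=\mathbb EU_t^3$.

These assumptions cover the continuous record regression when the regressors and the error are independent driftless Brownian motions with constant covariances and the break falls on the sampling grid. It suffices to divide the increments by the square root of the sampling interval. They also cover a break in the drift of a Brownian motion observed over a long span. In that case $\eta$ is determined by the sampling interval and $\varepsilon$ by the span.

Let $S(k)$ be the sum of squared residuals and $\hat\delta(k)$ the estimated shift when the break is placed at $k$. Let $\hat k$ minimize $S(k)$ over $\pi_0T\le k\le(1-\pi_0)T$. Put $\hat\sigma^2=S(\hat k)/T$, $\hat Q=T^{-1}\sum z_tz_t'$, and
$$\hat\eta^2(k)=\frac{\hat\delta(k)'\hat Q\hat\delta(k)}{\hat\sigma^2},\qquad \hat\eta=\hat\eta(\hat k),\qquad \hat\varepsilon=\frac{T}{\hat k(T-\hat k)\hat\eta^2}.$$
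We study three normalizations of the estimation error:
$$V=\eta^2(\hat k-k_0),\qquad V^{s}=\hat\eta^2(\hat k-k_0),$$
$$V^{*}=(1-2p\hat\varepsilon)\operatorname{sgn}(\hat k-k_0)\sum_{k_0\wedge\hat k<k\le k_0\vee\hat k}\hat\eta^2(k).$$

## 3 Second-Order Asymptotic Distribution

### 3.1 The Expansion

Let $\Phi$ be the standard normal distribution function. For $x>0$ put
$$\Phi_0=\sqrt{x/2\pi}\,e^{-x/8},\qquad \Phi_1=\Phi(-\sqrt x/2),\qquad \Phi_3=e^x\Phi(-3\sqrt x/2).$$
The maximizer of $W(s)-|s|/2$ has a symmetric distribution $G$, with upper tail and density
$$H(x)=\tfrac{x+5}2\Phi_1-\tfrac32\Phi_3-\Phi_0,\qquad g(x)=\tfrac32\Phi_3-\tfrac12\Phi_1$$
[Yao (1987)]. The corrections involve
$$\begin{aligned}
A(x)&=\left(2+\tfrac x2\right)\Phi_1-\left(2-\tfrac{3x}2\right)\Phi_3-2\Phi_0,\\
K(x)&=\tfrac89e^{-x/8}+\left(\tfrac{x^2}8+x-2\right)\Phi_1-\left(\tfrac{9x^2}8+x-\tfrac29\right)\Phi_3+\left(\tfrac x2-\tfrac23\right)\Phi_0,\\
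B(x)&=2K(x)+x^2g(x)+2x(\Phi_3-\Phi_1).
\end{aligned}$$

**Theorem 3.1.** *Under Assumptions 2.1–2.2, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$P(\pm V>x)=H\pm\tfrac{\kappa\eta}3A+\varepsilon\left\{pxg+B\pm\left(\tfrac12-\lambda_0\right)x^2g\right\}+o(\omega),\tag{3.1}$$
$$P(\pm V^s>x)=H\pm\tfrac{\kappa\eta}3A+\varepsilon\left\{2pxg+2K\mp\left(\tfrac12-\lambda_0\right)x^2g\right\}+o(\omega),\tag{3.2}$$
$$P(\pm V^*>x)=H\pm\tfrac{\kappa\eta}3A+o(\omega),\tag{3.3}$$
*where all functions are evaluated at $x$. Moreover, $A(x)<0<K(x)$ for every $x>0$.*

The terms of order $\varepsilon$ have a simple interpretation. Let $X$ be half the improvement in $S(k)/\sigma^2$ as $k$ moves to the right of $k_0$, and let $v$ be the rescaled distance moved. Lemma A.3 shows that, to order $\varepsilon$, the local variance and drift of $X$ are
$$\Lambda=1+\varepsilon\{2X-(1-2\lambda_0)v\}\qquad\text{and}\qquad-\tfrac12\Lambda+\tfrac12p\varepsilon .$$
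Refitting the coefficients thus changes the clock of the criterion and weakens its drift. Lemma A.2 shows that $\hat\eta^2(k)$ tracks the speed of that clock. The statistic $V^*$ undoes both effects.

### 3.2 Comparison with Other Approximations

By (3.1),
$$P(V>x)-P(V<-x)=(1-2\lambda_0)\,\varepsilon x^2g(x)+\tfrac23\kappa\eta A(x)+o(\omega).$$
The first term has the sign of the asymmetry reported by Casini and Perron (2018). For a mean shift, their approximation is the law $G_T$ of the maximizer of $W(s)-|s|/2$ over the rescaled trimmed sample,
$$\left[-\eta^2(k_0-\pi_0T),\ \eta^2\{(1-\pi_0)T-k_0\}\right].$$

**Corollary 3.1.** *Let Assumptions 2.1–2.2 hold, and let $F$ be either $G$ or $G_T$. Suppose that $\kappa\neq0$ or $\eta=O(\varepsilon)$. Then there are $c,c'>0$ such that, for large $T$,*
$$\sup_x|P(V\le x)-F(x)|\ge c(\eta+\varepsilon)\ge c'T^{-1/3}.$$

The corollary concerns breaks that can be dated consistently. It says nothing about bounded $T\eta^2$, where the ends of the sample do matter.

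### 3.3 Dependent Data

For small breaks the terms of order $\varepsilon$ do not require independence.

**Assumption 3.1.** The law of the data may depend on $T$. There are $\sigma^2>0$, $\varpi\in(0,1/2)$ and a positive definite matrix $Q_x$, with $z$-block $Q$, such that the following hold.

(i) For every $q$, the sums of $x_tx_t'-Q_x$, $x_te_t$ and $e_t^2-\sigma^2$ over any $r$ consecutive dates have $L^q$ norm at most $C_q\sqrt r$.

(ii) For each $T$ there are i.i.d. $N(0,\sigma^2Q)$ vectors $\zeta_t^G$, on an enlarged space, such that
$$\mathbb E\max_{j\le r}\Big|\sum_{t=k_0+1}^{k_0+j}(z_te_t-\zeta^G_t)\Big|\le Cr^{1/2-\varpi}\qquad(r\le T-k_0).$$
The same bound holds for sums running backward from $k_0$.

Part (ii) is a functional central limit theorem with a rate. It requires the long-run variance of $z_te_t$ to be $\sigma^2Q$.

**Theorem 3.2.** *Let Assumptions 2.2 and 3.1 hold, with $\eta=O(T^{-3/(6+2\varpi)})$. Then (3.1)–(3.3), and (4.1) below, hold with the terms proportional to $\eta$ deleted and with remainder $o(\varepsilon)$.*

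## 4 Confidence Sets

Let $2H(x_\alpha)=\alpha$, where $0<\alpha<1$. Among the trimmed dates, define
$$C^s=\{k:\hat\eta^2|\hat k-k|\le x_\alpha\},$$
$$C^*=\Big\{k:(1-2p\hat\varepsilon)\sum_{k\wedge\hat k<i\le k\vee\hat k}\hat\eta^2(i)\le x_\alpha\Big\}.$$
The first is the interval of Bai (1997) for homogeneous regimes. The second is also an interval. It needs only the regressions already computed to find $\hat k$.

**Corollary 4.1.** *Under Assumptions 2.1–2.2,*
$$P(k_0\in C^s)=1-\alpha-4\varepsilon\{px_\alpha g(x_\alpha)+K(x_\alpha)\}+o(\omega),$$
$$P(k_0\in C^*)=1-\alpha+o(\omega).$$
*In particular, if $\eta=O(\varepsilon)$, then $C^s$ undercovers for large $T$ at every level $\alpha$.*

At the 95% level, $x_\alpha\approx11.03$, $x_\alpha g(x_\alpha)\approx0.0547$ and $K(x_\alpha)\approx0.144$. For a mean shift of $0.6\sigma$ at the middle of 200 observations, $\varepsilon=1/18$ and the two-term formula gives coverage $0.906$.

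We now turn to $LR=\{S(k_0)-S(\hat k)\}/\hat\sigma^2$, the statistic underlying the sets of Siegmund (1988) and Eo and Morley (2015). Let $\mathcal H_+$ and $\mathcal H_-$ be the first ascending ladder heights of the random walks with steps $-U_t$ and $U_t$, respectively. Put
$$\rho_\pm=\frac{\mathbb E\mathcal H_\pm^2}{2\,\mathbb E\mathcal H_\pm},\qquad \rho=\frac{\rho_++\rho_-}2 .$$

**Theorem 4.1.** *Under Assumptions 2.1–2.2, uniformly for $y$ in compact subsets of $(0,\infty)$,*
$$P(LR\le2y)=\big[1-\exp\{-(1-p\varepsilon)y-\rho\eta\}\big]^2+o(\omega).\tag{4.1}$$
*Suppose also that $P(|\hat\rho-\rho|>c)=o(\omega)$ for every $c>0$. Then the set of trimmed dates $k$ satisfying*
$$(1-p\hat\varepsilon)\frac{S(k)-S(\hat k)}{\hat\sigma^2}+2\hat\rho\hat\eta\le-2\log\big(1-\sqrt{1-\alpha}\big)$$
*has coverage $1-\alpha+o(\omega)$.*

In two leading cases $\rho$ is known. When $U_t$ has a density and characteristic function $f$, Siegmund (1985, Chapter X) gives
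$$\rho=-\frac1\pi\int_0^\infty t^{-2}\log\big|2\{1-f(t)\}/t^2\big|\,dt .$$
For a Gaussian mean shift, $\rho\approx0.583$. For the continuous record regression of Section 2, $f(t)=(1+t^2)^{-1/2}$, and integration by parts gives $\rho=1/2+1/\pi$.

## 5 Conclusions

We have identified the leading errors of the shrinking-shift approximation for the break date. The terms of order $\varepsilon$ come from refitting the coefficients, and a change of time scale removes them. The term of order $\eta$ cancels from two-sided intervals. The results are asymptotic and assume that second moments are the same in both regimes. They do not cover fixed breaks, bounded $T\eta^2$, or general heteroskedasticity.

## Appendix: Mathematical Proofs

### A.1 Additional Notation

A linear reparametrization lets us assume $\sigma=1$ and $\mathbb Ex_tx_t'=I$. Write $\delta=\eta\iota$ with $|\iota|=1$, and put $\zeta_t=z_te_t$ and $\xi_t=(z_t'\iota)^2-1$. Then $U_t=\iota'\zeta_t$ and
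$$\mathbb E\zeta_t=0,\quad\mathbb E\xi_t=0,\quad\mathbb E\zeta_t\zeta_t'=I_p,\quad\mathbb E\zeta_t\xi_t=0.\tag{A.1}$$
Let $n_1=k_0$, $n_2=T-k_0$ and $m=n_1n_2/T$. Note that
$$1/m=\varepsilon\eta^2\{1+O(1/T)\},\qquad T^{-1/2}\asymp\eta\sqrt\varepsilon\le\omega^{3/2}.$$

Put $L=\omega^{-a}$ and $n=\lfloor L/\eta^2\rfloor$. The letter $C$ denotes constants, which do not depend on $a$ when they are exponents of $L$. We fix $a>0$ so small that each of the finitely many powers $L^C$ below is at most $\omega^{-0.01}$. An event is *negligible* if its probability is $O(\omega^b)$ for every $b$. We write $Y=O_*(r)$ if $|Y|\le L^Cr$ outside a negligible event, simultaneously for all $0\le j\le n$.

We use the following standard results.

1. If the sums over all blocks of $r$ consecutive terms have $L^q$ norm at most $C\sqrt r$, with $q>2$, then the maximal partial sums obey the same bound with another constant [Móricz (1976)]. The hypothesis holds for centered i.i.d. terms with all moments finite. Together with Markov's inequality, this gives all our $O_*$ bounds on partial sums.
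2. For i.i.d. variables with mean zero, variance one and finite third moment, the distribution function of $r^{-1/2}\max_{j\le r}\sum_{i\le j}U_i$ is uniformly within $Cr^{-1/2}$ of that of $|N(0,1)|$ [Nagaev (1970)].
3. The overshoot of the walk with steps $\mp U_t$ over a level tending to infinity converges in law, and the limit has mean $\rho_\pm$. This is the renewal theorem. The ladder heights have all moments, and the Wiener–Hopf factorization reads
$$1-\mathbb Ee^{itU}=(1-\mathbb Ee^{it\mathcal H_-})(1-\mathbb Ee^{-it\mathcal H_+})$$
[Feller (1971), Siegmund (1985)]. Comparing the coefficients of $t^2$ and $t^3$ gives
$$\rho_--\rho_+=\kappa/3.\tag{A.2}$$

We work to the right of $k_0$. Reversing time exchanges the two sides and replaces $(\lambda_0,U_t)$ by $(1-\lambda_0,-U_t)$.

Let $\bar\zeta_1,\bar\zeta_2,\bar\xi_2$ denote averages over the true regimes, and let $\mathcal J=\{k_0+1,\dots,k_0+j\}$. Define
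$$\tilde\delta=\delta+\bar\zeta_2-\bar\zeta_1,\qquad\tilde\eta=|\tilde\delta|,\qquad v_j=j\tilde\eta^2,$$
$$b_j=\sum_{\mathcal J}(\zeta_t-\bar\zeta_2),\qquad\chi_j=\sum_{\mathcal J}(\xi_t-\bar\xi_2),$$
$$X_j=-\tilde\delta'b_j-\frac{v_j}2-\frac{\eta^2\chi_j}2+\frac{|b_j+j\tilde\delta|^2}{2n_1}+\frac{|b_j|^2}{2n_2},$$
$$\gamma_j=\tilde\delta-\frac{b_j}m-\frac{j\tilde\delta}{n_1},\qquad\Lambda_j=1+\varepsilon\{2X_j-(1-2\lambda_0)v_j\}.$$
Since $\tilde\delta-\delta=O_*(\eta\sqrt\varepsilon)$ and $b_j,\chi_j=O_*(1/\eta)$,
$$X_j=-\tilde\delta'b_j-\frac{v_j}2+O_*(\omega)=-\eta\sum_{\mathcal J}U_t-\frac{j\eta^2}2+O_*(\sqrt\omega),\tag{A.3}$$
$$|\gamma_j|^2=\tilde\eta^2-\frac{2\tilde\delta'b_j}m-\frac{2v_j}{n_1}+O_*(\eta^2\varepsilon^2)=\tilde\eta^2\{\Lambda_j+O_*(\omega^{3/2})\}.\tag{A.4}$$
By (A.3), outside a negligible event,
$$X_j\le-L/8\qquad\text{for }n/2\le j\le n.\tag{A.5}$$

Let $M^-$ be the maximum over $0\le j\le n$ of the corresponding process on the left. Put
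$$M_j=\max(M^-,X_0,\dots,X_j),\qquad D_j=M_j-X_j .$$
Forward differences are written $\Delta X_j=X_{j+1}-X_j$.

### A.2 Preliminary Lemmas

Let $P_k$ be the projection on the regressors $(w_t,\,z_t\mathbf 1\{t\le k\},\,z_t\mathbf 1\{t>k\})$, and let $\Sigma_k$ be their Gram matrix. Uniformly in $k$,
$$\Sigma_k=\operatorname{diag}(TI,kI,(T-k)I)+O_*(\sqrt T).$$

**Lemma A.1.** *The event $|\hat k-k_0|>n$ is negligible.*

*Proof.* Let $k=k_0+j$ with $j>n$, and put $f_t=z_t'\delta\,\mathbf 1\{t\in\mathcal J\}$. Then
$$S(k)-S(k_0)\ge|(I-P_k)f|^2+2e'(I-P_k)f-e'P_ke .$$
Apply the maximal inequality on dyadic blocks. Outside a negligible event, the averages of $x_tx_t'-I$ and $\zeta_t$ over $\mathcal J$ are at most $\eta L^{-1/4}$ for all $j>n$. Likewise, the inner products of $e$ with the regressors are at most $L^{1/4}\sqrt T$ for all $k$. Hence, uniformly in $j>n$,
$$|(I-P_k)f|^2=j\eta^2\{k_0/k+o(1)\},$$
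$$|e'(I-P_k)f|\le Cj\eta^2(L^{-1/4}+L^{1/4}\sqrt\varepsilon),\qquad e'P_ke\le CL^{1/2}.$$
Since $j\eta^2>L$, we get $S(k)>S(k_0)$. The left side is treated by reversing time. ∎

**Lemma A.2.** *We have $\hat\varepsilon=\varepsilon\{1+O_*(\sqrt\omega)\}$ and*
$$\frac{S(k_0)-S(k_0+j)}{2\hat\sigma^2}=X_j+O_*(\omega^{3/2}),\qquad\hat\eta^2(k_0+j)=\tilde\eta^2\{\Lambda_j+O_*(\omega^{3/2})\}.$$

*Proof.* Let $\hat e_t$ be the residuals at $k_0$. Put $\hat\delta=\hat\delta(k_0)$, $\hat b=\sum_{\mathcal J}z_t\hat e_t$ and $Q_j=\sum_{\mathcal J}z_tz_t'$. Moving the dates in $\mathcal J$ to the first regime changes their residuals to $\hat e_t+z_t'\hat\delta$. By the normal equations, the score after this move is
$$\Gamma=\Big(\sum_{\mathcal J}w_tz_t'\hat\delta,\ \ \hat b+Q_j\hat\delta,\ \ -\hat b\Big).$$
Refitting changes the coefficients by $\Sigma_{k_0+j}^{-1}\Gamma$, and
$$S(k_0)-S(k_0+j)=-2\hat\delta'\hat b-\hat\delta'Q_j\hat\delta+\Gamma'\Sigma_{k_0+j}^{-1}\Gamma .\tag{A.6}$$

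At $k_0$, the estimation errors of the two slope vectors are $\bar\zeta_i+O_*(1/T)$, and that of $\phi$ is $O_*(T^{-1/2})$. The sum of $x_tx_t'-I$ over $\mathcal J$ is $O_*(1/\eta)$. Therefore
$$\hat\delta=\tilde\delta+O_*(1/T),\qquad\hat b=b_j+O_*(\sqrt\varepsilon),\qquad\hat\delta'Q_j\hat\delta=v_j+\eta^2\chi_j+O_*(\omega^{3/2}),$$
$$\Gamma=(0,\ b_j+j\tilde\delta,\ -b_j)+O_*(1),\qquad\Sigma_{k_0+j}^{-1}=\operatorname{diag}(TI,n_1I,n_2I)^{-1}+O_*(\omega/T).$$
Substitution shows that (A.6) equals $2X_j+O_*(\omega^{3/2})$ and that $\hat\delta(k_0+j)=\gamma_j+O_*(\eta\omega^2)$. By Lemma A.1, $\hat\sigma^2=1+O_*(T^{-1/2})$, and similarly $\hat Q=I+O_*(T^{-1/2})$. The claims follow from (A.4). ∎

From here on we use only Lemmas A.1–A.2 and the following facts: the vectors $(\zeta_t,\xi_t)$ are i.i.d., have all moments and satisfy (A.1), and $U_t$ has no atoms.

Let $\mathcal F_j$ be generated by the first-regime vectors $(\zeta_t,\xi_t)$, the empirical measure of the second-regime vectors, and the first $j$ of the latter. Then $\tilde\delta$ and $M^-$ are $\mathcal F_0$-measurable and $X_j$ is adapted. Given $\mathcal F_j$, the next vector is uniformly distributed among those that remain.

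Let $N$ be the first $j\le n$ at which one of the following conditions fails, with $N=n$ if none does:

- $|\tilde\delta-\delta|\le L\eta\sqrt\varepsilon$, $\ |\bar\zeta_2|+|\bar\xi_2|\le LT^{-1/2}$, and $M^-\le L$;
- $\eta(|b_j|+|\chi_j|)\le L$ and, if $j\ge1$, $|X_j-X_{j-1}|\le\eta^{0.9}$;
- the averages over $t>k_0+j$ of all monomials in $(\zeta_t,\xi_t)$ of degree at most 16 are within $LT^{-1/2}$ of their expectations.

This is a stopping time, and $\{N<n\}$ is negligible. For the bound on the increments, use (A.7) below and a union bound over the $n$ dates.

**Lemma A.3.** *On $\{j<N\}$, with $\mathbb E_j=\mathbb E(\cdot|\mathcal F_j)$ and remainders $r_i=O(L^C\omega^{3/2})$,*
$$\mathbb E_j\Delta X_j=\tilde\eta^2\left(-\tfrac12\Lambda_j+\tfrac12p\varepsilon+r_1\right),\qquad\mathbb E_j(\Delta X_j)^2=\tilde\eta^2(\Lambda_j+r_2),$$
$$\mathbb E_j(\Delta X_j)^3=\tilde\eta^2(-\kappa\eta+r_3),\qquad\mathbb E_j|\Delta X_j|^8\le C\eta^8 .$$

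*Proof.* Let $\zeta^\circ=\Delta b_j$ and $\xi^\circ=\Delta\chi_j$. Directly from the definition,
$$\Delta X_j=-\gamma_j'\zeta^\circ-\frac{\tilde\eta^2}2-\frac{\eta^2\xi^\circ}2+\frac{|\zeta^\circ|^2}{2m}+\frac{(b_j+j\tilde\delta)'\tilde\delta}{n_1}+\frac{\tilde\delta'\zeta^\circ+\tilde\eta^2/2}{n_1}.\tag{A.7}$$
We have exactly $\mathbb E_j\zeta^\circ=-b_j/(n_2-j)$ and $\mathbb E_j\xi^\circ=-\chi_j/(n_2-j)$. Hence
$$\mathbb E_j\Delta X_j=-\frac{\tilde\eta^2}2+\frac{\tilde\delta'b_j}m+\frac{v_j}{n_1}+\frac p{2m}+O(L^C\eta^2\omega^{3/2}).$$
On $\{j<N\}$, (A.4) holds as a deterministic bound. This gives the first formula.

For the others, write (A.7) as
$$\Delta X_j=-\gamma_j'\zeta^\circ-\tfrac12(\tilde\eta^2+\eta^2\xi^\circ)+O\{L^C\eta^2\varepsilon(1+|\zeta^\circ|^2)\}.$$
The conditional moments of $(\zeta^\circ,\xi^\circ)$ are within $O(LT^{-1/2})$ of the population moments. By (A.1), the second moment of $\Delta X_j$ is $|\gamma_j|^2+O(L^C\eta^2\omega^{3/2})$. Since $\gamma_j=\eta\{\iota+O(L^C\sqrt\varepsilon)\}$, the third moment is $-\kappa\eta^3+O(L^C\eta^2\omega^{3/2})$. The eighth moment bound is immediate. ∎

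Let $\nu\le N$ be a stopping time and $y\ge X_\nu$ an $\mathcal F_\nu$-measurable level. Put
$$\nu_y=\min\{j>\nu:X_j>y\},\qquad R_y=X_{\nu_y}-y,\qquad\mathcal E=\{\nu_y\le N\}.$$

**Lemma A.4.** *(i) $\mathbb E_\nu(R_y^2\mathbf 1_{\mathcal E})\le C\eta^2$.*

*(ii) Suppose $y\ge-1$ and $(y-X_\nu)/\eta\to\infty$ in probability. Let $Y$ be $\mathcal F_\nu$-measurable with $|Y|\le1$, and let $\varphi$ be bounded and uniformly continuous. Then*
$$\mathbb E\{Y\varphi(v_{\nu_y})(R_y/\eta-\rho_+)\mathbf 1_{\mathcal E}\}\to0 .$$

*Proof.* (i) Put $Z_j=A_0+(y-X_j)/\eta$, where $A_0$ is a large constant, and let $F(z)=1/\max(z,A_0/2)$. For $z\ge A_0$ and all real $h$,
$$F(z+h)-F(z)\ge-h/z^2+h^2/z^3-C|h|^3/z^4 .$$
For $\nu\le j<\nu_y\wedge N$, Lemma A.3 and Young's inequality give
$$\mathbb E_j\Delta F(Z_j)\ge-\eta Z_j^{-2}+\tfrac12Z_j^{-3}-CZ_j^{-4}\ge\tfrac14Z_j^{-3}-C\eta^3 .$$
Since $F$ is bounded and $n\eta^3\to0$, the conditional expectation of $\sum Z_j^{-3}$ over these $j$ is bounded. By the eighth moment bound, the contribution of step $j$ to the expected squared overshoot is at most $C\eta^2Z_j^{-3}$. Summing proves (i).

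(ii) Fix $B_0$ and let $\nu'$ be the first passage after $\nu$ above $y-B_0\eta$. By (i) and (A.5), except with probability $C/B_0^2+o(1)$, either $\nu'>N$, or
$$\nu'\le n/2\qquad\text{and}\qquad(y-X_{\nu'})/\eta\in[B_0/2,B_0].$$
Consider the second case. Since $n/T\to0$, the empirical law of the remaining vectors converges in probability to the population law. By (A.7), given $\mathcal F_{\nu'}$, any fixed number of subsequent increments of $X/\eta$ converge in law to independent copies of $-U$.

The limiting walk crosses every level. It has no atoms, so its passage time and overshoot are almost surely continuous functions of the steps and the level. Thus $\nu_y-\nu'=O_p(1)$, and $\varphi(v_{\nu_y})$ may be replaced by $\varphi(v_{\nu'})$. The conditional law of $R_y/\eta$ approaches that of the walk's overshoot over a level in $[B_0/2,B_0]$. Let $B_0\to\infty$ and apply the renewal theorem. Part (i) supplies uniform integrability. ∎

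Put $\theta_\pm=1-p\varepsilon\pm\kappa\eta/3$.

**Lemma A.5.** *If $y\ge\max(X_\nu,-1)$, then*
$$\mathbb E\Big|P\Big(\max_{\nu<j\le n}X_j>y\,\Big|\,\mathcal F_\nu\Big)-\exp\{-\theta_+(y-X_\nu+\eta\rho_+)\}\Big|\le C\omega .$$
*The left side is $o(\omega)$ if $(y-X_\nu)/\eta\to\infty$ in probability. The process on the left of $k_0$ satisfies the same statements with $(\theta_-,\rho_-)$.*

*Proof.* Let $F(z)=e^{\theta_+z}$ for $z\le1$, extended so that $F$ and its first four derivatives are bounded. We have
$$(\theta_+-1)\Lambda_j/2+p\varepsilon/2-\theta_+^2\kappa\eta/6=O(L^C\omega^2).$$
Taylor's theorem and Lemma A.3 therefore give $\mathbb E_j\Delta F(X_j-y)=O(L^C\eta^2\omega^{3/2})$ before $\nu_y\wedge N$. The sum of these terms is $o(\omega)$.

On $\mathcal E$ the stopped value is $1+\theta_+R_y+O(R_y^2)$. Off $\mathcal E$ its expectation is $o(\omega)$ by (A.5). Consequently
$$e^{-\theta_+(y-X_\nu)}=P(\mathcal E|\mathcal F_\nu)+\theta_+\mathbb E_\nu(R_y\mathbf 1_{\mathcal E})+o(\omega)\quad\text{in }L^1 .$$
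Lemma A.4(i) gives the first claim. For the second, apply part (ii) with $\varphi=1$ and $Y$ equal to the sign of $\mathbb E_\nu\{(R_y-\eta\rho_+)\mathbf 1_{\mathcal E}\}$. ∎

### A.3 Proof of Theorem 3.1

We treat the upper signs; the lower signs follow by reversing time. The argument is unchanged when $x$ varies along a sequence converging in $(0,\infty)$. This gives local uniformity.

Let $X(v)=W(v)-v/2$. Let $M(v)$ be the larger of $\sup_{s\le v}X(s)$ and an independent standard exponential variable, and let $D=M-X$. By (A.3), Donsker's theorem and Lemma A.5, $(X_j,M_j,D_j)$ at $j=\lfloor v/\eta^2\rfloor$ converges weakly to $(X,M,D)(v)$ on compact intervals.

**Step 1: Reduction to a stopping time.** Define the clock $\tau_j=v_j+\varepsilon h_j$ as follows, with $M_{-1}=M_0$.

| Statistic | $h_j$ | Threshold $\bar x$ |
|---|---|---|
| $V$ | $0$ | $x\tilde\eta^2/\eta^2$ |
| $V^s$ | $2v_jM_{j-1}-(1-2\lambda_0)v_j^2$ | $x$ |
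| $V^*$ | $\tilde\eta^2\sum_{i<j}\{2X_i-(1-2\lambda_0)v_i\}-2pv_j$ | $x$ |

In each case $\tau_{j+1}$ is $\mathcal F_j$-measurable, and
$$\tilde\eta^2/2\le\Delta\tau_j\le L^C\omega^{1.9}\qquad(j<N).\tag{A.8}$$
After modification on a negligible event, $|\bar x-x|\le L^C\sqrt\omega$. Let $\nu=N\wedge\min\{j:\tau_j>\bar x\}$.

Put $\hat\jmath=\hat k-k_0$. By Lemmas A.1–A.2, when $\hat\jmath>0$ we have
$$X_{\hat\jmath}\ge M_n-\omega^{1.4}\qquad\text{and}\qquad|X_{\hat\jmath}-M_{\hat\jmath-1}|=O_*(\omega^{0.9})$$
outside a negligible event. In that case both $V^s$ and $V^*$ equal their respective $\tau_{\hat\jmath}$ up to $O_*(\omega^{3/2})$. Also, $V>x$ exactly when $v_{\hat\jmath}>x\tilde\eta^2/\eta^2$.

By (A.8), the event that the statistic exceeds $x$ thus lies between two events $\{\hat\jmath>\nu\}$, with $\bar x$ changed by $\pm2\omega^{1.4}$. Each of these lies between the two events
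$$\Big\{\max_{\nu<j\le n}X_j>M_\nu\pm2\omega^{1.4}\Big\}.$$
All inclusions hold up to negligible events.

Now $D_\nu\Rightarrow D(x)$, which is positive almost surely, so Lemma A.5 applies. On the event $D_\nu<2\omega^{1.4}$, bound the conditional probability by one; this costs $O(\omega)P(D_\nu<2\omega^{1.4})=o(\omega)$. It therefore suffices to expand
$$\mathbb E\exp\{-\theta_+(D_\nu+\eta\rho_+)\}=\mathbb Ee^{-D_\nu}-(\theta_+-1)I_1-\eta\rho_+H(x)+o(\omega),\tag{A.9}$$
where $I_1=\mathbb E\{D(x)e^{-D(x)}\}$. We used $\mathbb Ee^{-D(x)}=H(x)$, which holds because $e^{-D(x)}$ is the conditional probability of a new maximum after time $x$.

**Step 2: A test function.** Let $\mathsf T_y$ be the passage time of $X(\cdot)$ to $y>0$. Define
$$u(t,d)=\int_d^\infty P(t<\mathsf T_y<\infty)\,dy,$$
so that
$$u_d=\Phi\Big(-\frac{d+t/2}{\sqrt t}\Big)-e^{-d}\Phi\Big(\frac{d-t/2}{\sqrt t}\Big).$$
The second formula extends $u$ smoothly to $d<0$. Multiply the extension by a smooth cutoff equal to one for $d\ge-1/2$ and zero for $d\le-1$. For $d\ge0$,
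$$u_t=\tfrac12(u_{dd}+u_d),\qquad u_d(t,0)=0,\qquad u(0,d)=e^{-d},\qquad|u_d|\le e^{-d}.$$
Differentiation gives, for bounded $t$,
$$|\partial_d^ku|\le C\{1+t^{(1-k)/2}e^{-|d|/\sqrt t}\}\quad(1\le k\le4).\tag{A.10}$$
For $d\ge0$ we also have $|u_t|\le Ct^{-1/2}$ and $|u_{tt}|\le Ct^{-3/2}$. The reflection principle gives
$$|u(t,d)-e^{-d}|\le C\sqrt t\,\min(1,t/d^2).\tag{A.11}$$
Finally, $u(x-v,D(v))$ is a martingale, so $\int_0^\infty u(x,y)e^{-y}dy=H(x)$.

**Step 3: The drawdown is rarely small.** Let $\nu'$ be a random index with $\eta^2\nu'=v+O_*(\sqrt\omega)$, where $v\in[x/3,x]$ is deterministic. We claim that
$$\mathbb E\min(1,t/D_{\nu'}^2)\le C(\sqrt t+\omega^{1/5}).\tag{A.12}$$
Let $j^*=\lfloor v/\eta^2\rfloor$. Over the possible range of $\nu'$, the i.i.d. walk in (A.3) oscillates by $O_*(\omega^{1/4})$. Outside a negligible event, $D_{\nu'}+\omega^{1/5}$ therefore exceeds that walk's drawdown at $j^*$. Reversing the order of the steps shows that this drawdown is stochastically larger than $\eta\max_{j\le j^*}\sum_{i\le j}U_i$. Nagaev's bound yields $P(D_{\nu'}\le r)\le C(r+\omega^{1/5})$ for all $r>0$. Integrating gives (A.12).

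**Step 4: Telescoping.** Put $t_*=\omega^{1.7}$ and $t_j=\bar x+t_*-\tau_j$. By (A.8), $t_*/2\le t_\nu\le t_*$ outside a negligible event. By (A.11)–(A.12),
$$\mathbb E|u(t_\nu,D_\nu)-e^{-D_\nu}|=O(\omega^{1.05}).$$

At the initial time, write
$$u(t_0,M^-)=u(t_0,0)+\int_0^\infty u_d(t_0,y)\mathbf 1\{M^->y\}\,dy .$$
The variable $t_0$ is a function of $\tilde\delta$, so it is measurable at time zero of the left filtration. Lemma A.5 on the left and dominated convergence give
$$\mathbb Eu(t_0,M^-)=\mathbb EH(\bar x)+(\theta_--1)I_2+\eta\rho_-I_3+o(\omega),\tag{A.13}$$
where
$$I_2=-\int_0^\infty u_d(x,y)\,ye^{-y}dy,\qquad I_3=-\int_0^\infty u_d(x,y)\,e^{-y}dy .$$

For $j<\nu$ and $t=t_{j+1}$, the increment of $u(t_j,D_j)$ is
$$\{u(t,D_j-\Delta X_j)-u(t,D_j)\}+\{u(t,D_j)-u(t_j,D_j)\}+\{u(t,0)-u(t,-\Delta M_j)\}.$$
Evaluate derivatives at $(t,D_j)$ unless indicated otherwise. By Lemma A.3 and the equation for $u$, the first bracket has conditional mean
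$$\tilde\eta^2\left\{\Lambda_ju_t-\tfrac{p\varepsilon}2u_d+\tfrac{\kappa\eta}6u_{ddd}\right\}+O(L^C\eta^2\omega^{3/2}t^{-1}+\eta^4t^{-3/2}).$$
The second bracket is $-u_t\Delta\tau_j+O\{(\Delta\tau_j)^2t^{-3/2}\}$. The third is $-\tfrac12u_{dd}(t,0)(\Delta M_j)^2$, with an error bounded by a constant times
$$(\Delta M_j)^3t^{-1}\le\omega^{0.05}(\Delta M_j)^2t^{-1/2}+\omega^{-0.05}|\Delta X_j|^4t^{-3/2}.$$

Put $\tilde h_j=h_j-\tilde\eta^2\sum_{i<j}\{2X_i-(1-2\lambda_0)v_i\}$. Summing over $j<\nu$ shows that $\mathbb Eu(t_\nu,D_\nu)-\mathbb Eu(t_0,M^-)$ equals
$$\mathbb E\sum_{j<\nu}\left[-\tfrac{p\varepsilon}2\tilde\eta^2u_d+\tfrac{\kappa\eta}6\tilde\eta^2u_{ddd}-\tfrac12u_{dd}(t_{j+1},0)(\Delta M_j)^2-\varepsilon u_t\Delta\tilde h_j\right]\tag{A.14}$$
plus a remainder. By (A.8), sums of powers of $t_{j+1}$ can be compared with integrals. The remainder is thus bounded by a constant times
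$$L^C\omega^{3/2}\log(1/\omega)+(\eta^2\omega^{-0.05}+L^C\omega^{1.9})t_*^{-1/2}+\omega^{0.05}\,\mathbb E\sum_{j<\nu}t_{j+1}^{-1/2}(\Delta M_j)^2 .$$
The next step shows that the last expectation is $O(\eta)$. The remainder is then $o(\omega)$.

**Step 5: Limits of the four sums.** Normalize the first and last sums in (A.14) by $\varepsilon$, and the middle two by $\eta$. We first bound the contribution of small $t_{j+1}$.

For $t_*/4\le t\le x/4$, consider the block of indices $j<\nu$ with $t<t_{j+1}\le2t$. It starts at a stopping time $\nu'$ to which (A.12) applies, and it has at most $Ct/\eta^2$ steps. Let $\Xi$ be the largest absolute displacement of $X$ from $X_{\nu'}$ during these steps. Burkholder's inequality gives $\mathbb E_{\nu'}\Xi^8\le Ct^4$.

Within the block, $D_j\ge D_{\nu'}-\Xi$ and $\sum\Delta M_j\le(\Xi-D_{\nu'})^+$. Moreover,
$$\tfrac12\sum(\Delta M_j)^2=\int R_y\,dy,\tag{A.15}$$
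where the integral is over the levels passed by $M$ in the block. By Lemma A.4(i) and the Cauchy–Schwarz inequality, the conditional mean of (A.15) is at most
$$C\eta\int_{D_{\nu'}}^\infty\min(1,t^2/z^4)\,dz .$$
These bounds together imply
$$\mathbb E_{\nu'}\Big[\max e^{-D_j/\sqrt t}+\frac{\sum\Delta M_j}{\sqrt t}+\frac{\sum(\Delta M_j)^2}{\eta\sqrt t}\Big]\le C\min(1,t/D_{\nu'}^2).$$

We also have
$$|\Delta\tilde h_j|\le C\{\eta^2(1+|X_j|+M_j)+\Delta M_{j-1}\}.$$
The maxima of $|X_j|$ and $M_j$ over $j<\nu$ have bounded second moments, by Burkholder's inequality and Lemma A.5. The one lagged increment $\Delta M_{\nu'-1}$ is at most $\eta^{0.9}$.

By (A.10) and (A.12), the block contributes at most $C(\sqrt t+\omega^{0.05})$ in $L^1$ to each normalized sum. There are $O(\log(1/\omega))$ dyadic blocks. The indices with $t_{j+1}\le\vartheta$ therefore contribute at most $C\sqrt\vartheta+o(1)$.

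Now insert a continuous cutoff that vanishes for $t_{j+1}\le\vartheta/2$ and equals one for $t_{j+1}\ge\vartheta$. The first, second and fourth sums become Riemann–Stieltjes sums with continuous integrands. Their expectations converge by weak convergence and the moment bounds just given.

For the third sum use (A.15). At each $y>0$, apply Lemma A.4(ii) from time zero with $Y=\mathbf 1\{M^-\le y\}$. This replaces $R_y/\eta$ by $\rho_+$. Integration over $y$ is justified by
$$\mathbb E(R_y/\eta;\ \nu_y\le\nu)\le CP(\nu_y\le\nu)^{1/2}\le C\min(1,y^{-4}).$$
This bound and the block estimates also give the $O(\eta)$ bound required in Step 4.

Letting $\vartheta\to0$, we find that (A.14) equals
$$\tfrac{p\varepsilon}2I_4+\tfrac{\kappa\eta}6I_5+\eta\rho_+I_6+\varepsilon I_7+o(\omega).$$
With derivatives evaluated at $(x-v,D(v))$, and $\tilde h(v)$ the continuous counterpart of $\tilde h_j$,
$$I_4=-\mathbb E\int_0^xu_d\,dv,\qquad I_5=\mathbb E\int_0^xu_{ddd}\,dv,$$
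$$I_6=-\mathbb E\int_0^xu_{dd}\,dM,\qquad I_7=-\mathbb E\int_0^xu_t\,d\tilde h .$$
These functions are continuous in $x>0$, being locally uniform limits of their truncated versions. Combining with (A.9) and (A.13), the required probability is
$$\begin{aligned}\mathbb EH(\bar x)&+p\varepsilon\left(I_1-I_2+\tfrac12I_4\right)+\tfrac{\kappa\eta}3\left(-I_1-I_2+\tfrac12I_5\right)\\&+\eta\{\rho_+(I_6-H)+\rho_-I_3\}+\varepsilon I_7+o(\omega).\end{aligned}\tag{A.16}$$
The changes of $\bar x$ made in Step 1 alter this by $o(\omega)$.

**Step 6: Evaluation.** Write $f\doteq\hat f$ when $\hat f(s)=\int_0^\infty e^{-sx}f(x)\,dx$. Put
$$r=\sqrt{1+8s},\qquad\psi=\frac{1+r}2,\qquad\ell=\frac1{\psi(\psi+1)} .$$
Since $\mathbb Ee^{-s\mathsf T_y}=e^{-\psi y}$,
$$u(\cdot,d)\doteq\frac{e^{-d}-e^{-\psi d}/\psi}s,\qquad\mathbb E\int_0^\infty e^{-sv}dM=\int_0^\infty(1-e^{-y})e^{-\psi y}dy=\ell .$$
Itô's formula for $e^{-sv-qD(v)}$ gives
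$$\mathcal O(q):=\mathbb E\int_0^\infty e^{-sv-qD(v)}dv=\frac{2\ell(\psi+q+1)}{(1+q)(\psi+q-1)} .$$
In particular, the discounted time spent by $D$ in $[0,d]$ is $O(d)$. The transform of $|u_{ddd}(\cdot,d)|$ is $O\{1+\log^+(1/d)\}$, so Fubini's theorem applies below. We obtain
$$H\doteq\ell\Big(1+\frac2\psi\Big),\qquad I_1\doteq\ell\Big(\frac12+\frac1\psi+\frac2{\psi^2}\Big),\qquad I_2\doteq\frac{\ell(\psi+3)}{2(\psi+1)},\qquad I_3\doteq\ell,$$
$$I_4\doteq\frac{\mathcal O(1)-\mathcal O(\psi)}s,\qquad I_5\doteq\frac{\psi^2\mathcal O(\psi)-\mathcal O(1)}s,\qquad I_6\doteq\frac{2\ell}\psi .$$
Thus $I_3=g$ and $I_6-H=-g$. By (A.2), the overshoot terms in (A.16) reduce to $\kappa\eta g/3$.

Using $s=\psi(\psi-1)/2$ and $r=2\psi-1$,
$$I_1-I_2+\tfrac12I_4\doteq\frac{4(2\psi+1)\ell^2}r=-2\frac{d\ell}{ds},$$
$$g-I_1-I_2+\tfrac12I_5\doteq-\frac{2\ell^2}r=-\frac{32}{9r}+\frac2{\psi^2}+\frac{16}{9(\psi+1)}+\frac2{3(\psi+1)^2}.$$
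The first is the transform of $2xg$. To invert the second, use
$$\frac{\Phi_0}x\doteq\frac2r,\qquad e^{-x/8}\doteq\frac8{r^2},\qquad\frac{\Phi_0}x-be^{(4b^2-1)x/8}\Phi(-b\sqrt x)\doteq\frac1{b+r/2},\tag{A.17}$$
together with derivatives in $b$ at $b=1/2$ and $b=3/2$. The result is $A$. The form $-2\ell^2/r$ shows that $-A$ is a convolution of three positive functions, so $A<0$. Hence (A.16) equals
$$\mathbb EH(\bar x)+\tfrac{\kappa\eta}3A+\varepsilon(2pxg+I_7)+o(\omega).\tag{A.18}$$

It remains to find $I_7$. We have $-u_t(\cdot,d)\doteq e^{-\psi d}/\psi$, and
$$\psi^{-1}e^{-sv-\psi D(v)}+\int_0^ve^{-sz}dM(z)$$
is a martingale. Integration by parts, with $\tilde h(0)=0$, gives
$$I_7\doteq\mathbb E\int_0^\infty\psi^{-1}e^{-sv-\psi D(v)}d\tilde h(v)=\mathbb E\int_0^\infty e^{-sv}\tilde h(v)\,dM(v).$$
Change variables to the level $y=M(v)$. This level exceeds $M(0)$ with probability $1-e^{-y}$, and is then reached at $\mathsf T_y$. Three cases occur.

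- If $\tilde h(v)=v^k$, then $I_7=x^kg$.
- If $\tilde h(v)=vM(v)$, then $I_7=xg_1$, where $g_1\doteq\psi^{-2}-(\psi+1)^{-2}$. By (A.17),
$$g_1=(1+x/4)\Phi_1-(1+9x/4)\Phi_3+\Phi_0 .$$
- If $\tilde h(v)=\mathcal A(v):=\int_0^v\{M(v)-X(z)\}dz$, then $I_7=K$.

To verify the last case, weight the law by $e^{\psi y-s\mathsf T_y}$. Up to $\mathsf T_y$, the process $X$ then has drift $r/2$. The expected value of $\int_0^{\mathsf T_y}(y-X)\,dv$ under this law is $y^2/r+2y/r^2$. Therefore
$$\begin{aligned}I_7&\doteq\int_0^\infty(1-e^{-y})e^{-\psi y}\Big(\frac{y^2}r+\frac{2y}{r^2}\Big)dy\\&=\frac{64}{9r^2}-\frac2{\psi^2}-\frac2{\psi^3}+\frac2{9(\psi+1)^2}+\frac2{3(\psi+1)^3}.\end{aligned}$$
By (A.17), this is the transform of $K$. The integral exhibits $K$ as a mixture of convolutions of positive functions, so $K>0$.

**Step 7: The three statistics.** For $V^*$ we have $\tilde h=-2pv$, and (A.18) gives (3.3). For $V^s$ we have $\tilde h=2\mathcal A-(\tfrac12-\lambda_0)v^2$, which gives (3.2).

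For $V$ we have $\tilde h=2\mathcal A-2vM+(\tfrac12-\lambda_0)v^2$. Here $\bar x=x|\iota+\sqrt\varepsilon Z|^2$, where $Z$ has mean zero, covariance $I_p+O(1/T)$ and bounded moments. Taylor's theorem yields
$$\mathbb EH(\bar x)=H-\varepsilon(pxg+2x^2g')+o(\omega).$$
Since $g'=\tfrac32\Phi_3-\Phi_0/x$,
$$-2x^2g'-2xg_1=x^2g+2x(\Phi_3-\Phi_1).$$
Substitution in (A.18) gives (3.1). ∎

### A.4 Proof of Theorem 4.1

By Lemmas A.1–A.2, $LR/2=M_n+O_*(\omega^{3/2})$. Apply Lemma A.5 at time zero on the right, where $M^-$ is measurable, and then on the left. Locally uniformly in $y>0$,
$$P(M_n\le y)=\{1-e^{-\theta_+(y+\eta\rho_+)}\}\{1-e^{-\theta_-(y+\eta\rho_-)}\}+o(\omega).$$
By (A.2),
$$\theta_\pm(y+\eta\rho_\pm)=(1-p\varepsilon)y+\rho\eta\pm\kappa\eta(y/3-1/6)+O(\omega^2).$$
The signed terms cancel to first order in the product. This proves (4.1).

Outside a negligible event, $\hat\varepsilon/\varepsilon$ and $\hat\eta/\eta$ are within $\omega^{0.4}$ of one. Let $y_\alpha=-\log(1-\sqrt{1-\alpha})$ and fix $c>0$. With probability $1-o(\omega)$, the random critical value for $LR/2$ is within $c\omega$ of $(y_\alpha-\rho\eta)/(1-p\varepsilon)$. Apply (4.1) and let $c\to0$. ∎

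### A.5 Proof of Theorem 3.2

The rate condition is equivalent to $\eta^{2\varpi}=O(\varepsilon^3)$. In particular, $\eta=O(\varepsilon^3)$ and $\omega\sim\varepsilon$. The proofs of Lemmas A.1–A.2 use only Assumption 3.1(i) and the maximal inequality, so both lemmas remain valid.

Construct $X_j^G$, $\Lambda_j^G$ and $\tilde\eta^G$ from the vectors $(\zeta_t^G,0)$ in place of $(\zeta_t,\xi_t)$. Let $\mathcal D$ be the sum of
$$\eta\max_{j\le n}\Big|\sum_{\mathcal J}(\zeta_t-\zeta_t^G)\Big|,\qquad\eta^{-1}|\bar\zeta_2-\bar\zeta_2^G|,$$
and their counterparts on the left. Assumption 3.1(ii) gives
$$\mathbb E\mathcal D\le CL\eta^{2\varpi}\le CL\varepsilon^3,$$
so $P(\mathcal D>\varepsilon^{3/2})=o(\varepsilon)$. Also $\eta^2\chi_j=O_*(\eta)$. Outside an event of probability $o(\varepsilon)$, the definitions therefore give, on both sides of $k_0$,
$$\max_{j\le n}|X_j-X_j^G|+|\tilde\eta/\tilde\eta^G-1|\le L^C\varepsilon^{3/2}.$$

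Thus Lemma A.2 holds with the Gaussian quantities outside such an event. The vectors $(\zeta_t^G,0)$ have all the properties listed after that lemma. The reductions in Step 1 and in Section A.4 incur only an additional $o(\varepsilon)$, and the rest of both proofs applies unchanged. ∎

### A.6 Proofs of the Corollaries

Corollary 4.1 follows by adding the two tails in (3.2) and in (3.3), and using $K>0$.

For Corollary 3.1, take $x=11.03$, where $B(x)\approx0.25>0$. By (3.1), the sum of the two tail errors is
$$2\varepsilon(pxg+B)+o(\omega),$$
and their difference is
$$(1-2\lambda_0)\varepsilon x^2g+\tfrac23\kappa\eta A+o(\omega).$$
If $\eta=O(\varepsilon)$, the sum is at least $c\omega$. If $\kappa\ne0$, the leading terms are linearly independent forms in $(\varepsilon,\eta)$, so one of them has absolute value at least $c\omega$. Since $\varepsilon\eta^2\asymp1/T$, we have $\omega\ge cT^{-1/3}$.

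Finally, the domain defining $G_T$ contains $[-c/\varepsilon,c/\varepsilon]$. The restricted and unrestricted maximizers therefore differ with probability at most $2H(c/\varepsilon)=o(\varepsilon)$. ∎
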